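\documentclass[11pt]{article}

\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\eps}{\epsilon}

\title{Homogeneity Pursuit by Complete Linkage:\\ Sharp Worst-Case Exponents in the Number of Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete linkage is a standard way to group subject-specific mean functions, including those of 3D point clouds. We study it without assuming that separated groups exist. Let $R(n,K)$ be the worst-case ratio between the largest diameter of the $K$ groups it forms from $n$ subjects and that of the best partition into $K$ groups. We determine $\log R(n,K)$ up to a factor $1+o(1)$ as $K\to\infty$, uniformly over $n\ge 2K$. The answer is the same for general metrics and for the $L^1$ distance. The largest ratio over all $K$ is $n^{(1/2+o(1))\log\log\log n/\log\log n}$, whereas earlier bounds left room for anything between a logarithm and a power of $n$. When $n$ is larger than quasi-polynomial and at most exponential in $K$, the ratio is $(K\log n)^{1/2+o(1)}$. For Euclidean distances we determine the logarithm of the ratio within an asymptotic factor of two, and show that the worst-case ratio is at least $K$ when $n$ is unrestricted. An oracle inequality for the post-grouping estimator follows.
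\end{abstract}

\section{Introduction}\label{sec1}

Imaging studies produce one function per subject, and a common aim is to summarize these functions by a moderate number of groups. For 3D point clouds on irregular domains, \citet{dong2026} smooth each cloud by trivariate splines, compute $L^1$ distances between the fits, merge subjects by complete linkage, and pool within the resulting groups. Agglomerative methods play the same role for panel data and regression curves in \citet{chen2019} and \citet{vogt2020}.

The theory for such procedures assumes that the mean functions take finitely many, well separated values. However, \citet{dong2026} conclude from their hippocampus data that the clinical categories may be better described as a continuum. Groups are then an approximation device, as in \citet{bonhomme2022}, and there is no true membership to recover. The relevant question is how much more heterogeneous the estimated groups can be than the best groups that exist.

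This question has mainly been studied in terms of the number of groups $K$. \citet{dasgupta2005} showed that complete linkage can lose a factor of order $\log K$ in the largest diameter. \citet{ackermann2014} obtained lower bounds of order $\log K$ in $\ell_1$ and $\sqrt{\log K}$ in $\ell_2$. In a normed space of fixed dimension, their analysis and that of \citet{grosswendt2017} bound the loss by a constant that is doubly exponential in the dimension, which says little about functional data. For general metrics, \citet{arutyunova2024} proved the bounds $\Omega(K)$ and $O(K^{1.59})$, and \citet{dasgupta2024} lowered the upper bound to $K^{1.30}$. The linear lower bound uses a number of subjects $n$ that is exponential in $K$. In terms of $n$, these lower bounds are at most logarithmic, while the dimension-free upper bounds are polynomial.

We make three contributions. First, we find the exponent of the worst-case loss as a joint function of $n$ and $K$, for $K\to\infty$ and $n\ge2K$. The loss is $n^{o(1)}$ at all levels of the hierarchy at once, yet it can exceed every power of $\log n$. It is at most $K^{1/2+o(1)}$ whenever $\log n=K^{o(1)}$. Second, our lower bounds hold for the $L^1$ distance used by \citet{dong2026} and do not depend on how ties are broken. For Euclidean distances and unrestricted $n$, we raise the lower bound from order $\sqrt{\log K}$ to $K$. Third, we derive an oracle inequality for the post-grouping estimator that needs no group structure.

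Section \ref{sec2} describes the model and the procedure, and Section \ref{sec3} states the results. Section \ref{sec4} constructs the least favourable configurations, and Section \ref{sec5} concludes. Appendix \ref{app} contains the proofs.

\section{Model and Grouping Methodology}\label{sec2}

We observe $n$ point clouds at common distinct locations $\boldsymbol p_1,\dots,\boldsymbol p_N$ in a domain $\Omega\subset\mathbb R^3$:
\[
Y_{ij}=\mu_i(\boldsymbol p_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N.
\]
No relation among $\mu_1,\dots,\mu_n$ is assumed. Let $\widehat\mu_i$ be any preliminary estimator, for instance a penalized spline over a triangulation. With $\|f\|=N^{-1}\sum_j|f(\boldsymbol p_j)|$, the estimated distance between two subjects is $\widehat\Pi(i,i')=\|\widehat\mu_i-\widehat\mu_{i'}\|$.

\subsection{Grouping and Post-grouping Estimation}

Let $(X,\rho)$ be a finite metric space. Throughout, distinct points are allowed to be at distance zero. Complete linkage starts from singletons and repeatedly merges two groups $A,B$ that minimize
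\[
\overline\rho(A,B)=\max\{\rho(a,b):a\in A,\ b\in B\}.
\]
Its output $\hG_1,\dots,\hG_K$ is the partition reached when $K$ groups remain. For point clouds we take $\rho=\widehat\Pi$ and estimate the mean function of every subject in $\hG_k$ by $\widehat g_k=|\hG_k|^{-1}\sum_{i\in\hG_k}\widehat\mu_i$.

\subsection{The Worst-Case Ratio}

Let $\opt_K$ be the least possible largest diameter in a partition of $X$ into at most $K$ sets. Define
\[
R(n,K)=\sup\frac{\max_k\diam\hG_k}{\opt_K},\qquad 1\le K<n.
\]
The supremum runs over all metric spaces with at most $n$ points and $\opt_K>0$, and over all ways of breaking ties. Let $R_1(n,K)$ and $R_2(n,K)$ be the same suprema restricted to points of $L^1$ and of Euclidean spaces, respectively. Adding one remote point shows that
\begin{equation}\label{pad}
R(n,K)\le R(n+1,K+1),
\end{equation}
and likewise for $R_1$ and $R_2$.

\section{Asymptotic Theory}\label{sec3}

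Logarithms are natural unless a base is shown. We write $a\wedge b=\min(a,b)$ and $[q]=\{1,\dots,q\}$. The results are expressed through
\begin{equation}\label{par}
m=K\wedge\sqrt n,\qquad L=K\wedge\log n,\qquad
\lambda=\frac{L\log L}{\log m},\qquad
\alpha=\frac{\log\lambda}{\log\lambda+\log L}.
\end{equation}
Theorem \ref{main} is the main result.

\begin{theorem}\label{main}
As $K\to\infty$, uniformly over $n\ge2K$,
\[
R(n,K)=(mL)^{\alpha\{1+o(1)\}}\qquad\text{and}\qquad R_1(n,K)=(mL)^{\alpha\{1+o(1)\}}.
\]
The lower bounds are attained by configurations on which every way of breaking ties gives the same $K$ groups.
\end{theorem}

\begin{remark}
The formula can be read informally as follows. To keep overlapping groups from merging, each group must carry about $L$ bits that identify it. Keeping the groups apart while their diameters grow by a factor $\lambda$ multiplies the number of occupied locations by about $\lambda L$, and the number of subjects by about $2^\lambda L$. Hence the diameter grows as the power $\alpha$ of the number of locations. The value of $\lambda$ in \eqref{par} is, up to a constant, the largest that $e^L$ subjects allow.
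\end{remark}

Corollary \ref{regimes} spells out the main regimes.

\begin{corollary}\label{regimes}
The following statements hold for $R$ and for $R_1$. As $n\to\infty$,
\[
\max_{1\le K<n}R(n,K)=n^{\{1/2+o(1)\}\log\log\log n/\log\log n}.
\]
As $K\to\infty$, with $a$ fixed,
\[
R(n,K)=
\begin{cases}
K^{\{1+o(1)\}\log\log\log K/\log\log K}, & K^2\le n\le K^a,\\
K^{(a-1)/(2a-1)+o(1)}, & \log n=(\log K)^{a+o(1)},\ a>1,\\
(K\log n)^{1/2+o(1)}, & \log\log n/\log\log K\to\infty,\ n\le e^K,\\
K^{1+o(1)}, & n\ge e^K.
\end{cases}
\]
\end{corollary}

\begin{remark}
A loss of order $K$, as found by \citet{arutyunova2024}, therefore requires $n\ge\exp(K^{1-o(1)})$. The loss is due to the linkage rule and not to the nesting of the partitions, since \citet{dasgupta2005} construct hierarchies that are within a constant factor of optimal for every $K$.
\end{remark}

Theorem \ref{euclid} covers the case in which subjects are compared in $L^2$.

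\begin{theorem}\label{euclid}
(i) For all $1\le K<n$, we have $R_1(n,K)^{1/2}\le R_2(n,K)\le R(n,K)$.

(ii) For every $K\ge1$, we have $\sup_nR_2(n,K)\ge K$.
\end{theorem}

\begin{remark}
In the configurations behind (ii), the subjects lie arbitrarily close to a line segment, relative to its length. The best partition cuts this continuum into $K$ stages. Complete linkage instead returns $K$ groups that each span the whole segment.
\end{remark}

We now return to estimation. Denote the preliminary error and the best approximation error with $K$ group means by
\[
\eta=\max_i\|\widehat\mu_i-\mu_i\|,\qquad
\zeta_K=\min_{g_1,\dots,g_K}\max_i\min_k\|\mu_i-g_k\|.
\]

\begin{corollary}\label{oracle}
For every realization of the data and every $1\le K<n$,
\begin{equation}\label{orc}
\max_k\max_{i\in\hG_k}\|\widehat g_k-\mu_i\|\le 2R_1(n,K)(\zeta_K+\eta)+\eta .
\end{equation}
Conversely, let $n\ge2K$ and $N\ge\binom n2$. There are polynomial mean functions with $\zeta_K>0$ for which the left side of \eqref{orc} is at least $(mL)^{\alpha\{1-o(1)\}}\zeta_K$ whenever $\eta$ is sufficiently small. Here $o(1)\to0$ as $K\to\infty$.
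\end{corollary}

\begin{remark}
Inequality \eqref{orc} holds for all $K$ simultaneously, so it applies to any data-driven number of groups. By Corollary \ref{regimes}, its right side is $n^{o(1)}(\zeta_K+\eta)$. Any uniform rate for the preliminary estimator can be substituted for $\eta$.
\end{remark}

\section{Least Favourable Configurations}\label{sec4}

The construction combines two devices. The first lets diameters grow slowly by merging shifted copies of a group, an idea due to \citet{arutyunova2024}. The second marks groups by short sign patterns, which makes it possible to repeat the first device at many scales.

An \emph{$l$-block} of $\{0,1\}^b$ is a set of strings with prescribed digits after position $l$. Its two \emph{poles} are the strings whose first $l$ digits are all $0$ or all $1$. On an $l$-block, the number of ones $|\omega|$ ranges over an interval of length $l$, and the endpoints are attained only at the poles. Two strings are \emph{adjacent} if they are the two poles of an $l$-block with $l\ge1$. Each string has at most $b$ neighbours. Direct each such edge away from a pole whose initial run of equal digits has length exactly $l$. Then every string has at most one out-neighbour.

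Fix integers $K\ge2$, $J\ge1$ and $b_1,\dots,b_J\ge1$. Define label sets recursively by
\[
W_J=[K],\qquad q_j=\lceil200\log|W_j|\rceil,\qquad
W_{j-1}=W_j\times[q_j]\times\{0,1\}^{b_j},
\]
and let $X=W_0\times[q_0]$. A subject $x=(w_0,i_0)$ thus has labels $w_{j-1}=(w_j,i_j,\omega_j)$ for $1\le j\le J$. Two labels in $W_{j-1}$ are adjacent if they have the same $(w_j,i_j)$ and adjacent strings. No labels in $W_J$ are adjacent. Lemma \ref{signs} below provides maps $\sigma_j:W_j\times[q_j]\to\{-1,0,1\}$ such that, for distinct $w,w'\in W_j$,
\begin{equation}\label{sig}
\sigma_j(w,i)\,\sigma_j(w',i)=-1\text{ for some }i
\quad\Longleftrightarrow\quad w\text{ and }w'\text{ are not adjacent}.
\end{equation}

A \emph{letter} is a pair $(i,e)$ with $e\in\{-1,0,1,*\}$. Distinct letters are at distance $1$, except that $(i,1)$ and $(i,-1)$ are at distance $2$. This is an $L^1$ metric: represent the letters with $e\ne-1$ by independent random signs, and $(i,-1)$ by the negative of $(i,1)$.

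For $j\ge1$, give $x$ the word of length $b_j$ whose first $|\omega_j|$ letters are $(i_j,\sigma_j(w_j,i_j))$ and whose other letters are $(i_j,*)$. For $j=0$, give it the one-letter word $(i_0,\sigma_0(w_0,i_0))$, and put $b_0=1$. Let $H_j(x,y)$ be the sum of the letterwise distances between the $j$th words of $x$ and $y$. With $r_0=1$ and $r_{j+1}=b_jr_j$, set
\[
f(x,y)=2\cdot\mathbf 1\{w_0(x)\ne w_0(y)\}+\sum_{j=0}^Jr_jH_j(x,y).
\]

For $1\le j\le J$ and $0\le l\le b_j$, let $\cP_{j,l}$ be the partition of $X$ according to $w_j$, $i_j$ and the $l$-block of $\omega_j$. Let $\cP_{j,b_j+1}$ be the partition according to $w_j$; it equals $\cP_{j+1,0}$ when $j<J$. Preceded by the singletons, these partitions form a chain that ends with $K$ groups. Let $\upsilon(x,y)$ be the fraction of partitions in the chain that separate $x$ from $y$. Then $\rho=f+\upsilon$ is a sum of $L^1$ metrics, and hence an $L^1$ metric.

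\begin{proposition}\label{construct}
On $(X,\rho)$, complete linkage passes through this chain however ties are broken. If $\prod_{j=1}^J3q_j(b_j+1)\le K$, its $K$ groups have diameter at least $\frac15b_1\cdots b_J\opt_K$.
\end{proposition}

\section{Conclusion}\label{sec5}

Without separated groups, the worst-case cost of complete linkage depends on the number of subjects as well as on the number of groups. We have found its exponent for large $K$ and all $n\ge2K$, for general metrics and for the $L^1$ distance, and have transferred the result to post-grouping estimation.

Two questions remain. Theorem \ref{main} is asymptotic and does not give the ratio for a small fixed $K$. In Euclidean space, Theorem \ref{euclid}(i) leaves a factor of two in the exponent when $n$ is restricted.

\appendix
\section{Technical Proofs}\label{app}

Write $\ell=\log m$ and $h_*=\ell/\log\ell$. For large $K$ and $n\ge2K$,
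\[
2\ell\le L\le K\le m^2,\qquad \lambda\ge\max(2\log L,\,L/\ell).
\]
Hence $\ell\to\infty$, $\lambda\to\infty$ and $1/\alpha\le2+\log\ell/\log\lambda$. In particular,
\begin{equation}\label{negl}
h_*=o(\alpha\ell).
\end{equation}
All asymptotic statements are uniform in $n$. Implied constants may depend on a fixed $\eps\in(0,1/10]$.

\subsection{Two Preliminary Lemmas}

A \emph{hierarchy} on $[0,T]$ is a family of partitions $\cC_t$ of $X$, becoming coarser as $t$ increases, such that
\begin{enumerate}
\item[(H1)] $\diam A\le t$ for all $A\in\cC_t$;
\item[(H2)] $\overline\rho(A,B)>t$ for all distinct $A,B\in\cC_t$.
\end{enumerate}
The merge costs of complete linkage are nondecreasing, so the partitions reached after all merges of cost at most $t$ form a hierarchy. If $|\cC_t|\le K$, the output with $K$ groups refines $\cC_t$ and has diameters at most $t$. A hierarchy on $[0,T]$ restricts to a hierarchy on any union of members of $\cC_T$.

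We compare a hierarchy with a fixed partition of $X$, whose members we call \emph{cells}. The first lemma joins cells that are met by a common group, in the spirit of \citet{grosswendt2017}.

\begin{lemma}\label{coarse}
Suppose there are at most $K$ cells, each of diameter at most $1$. Let $j\ge0$ be an integer, $T\ge5^j$ and $|\cC_T|>K$. Then, for some $1\le K'\le K$, there is a union of more than $K'$ members of $\cC_T$ that can be partitioned into at most $2^{-j}K'$ sets of diameter at most $5^j$.
\end{lemma}

\begin{proof}
As long as some cell meets exactly one member of $\cC_T$, delete that member and discard the empty cells. Each step removes one member and at least one cell. We end with $K'\ge1$ cells and more than $K'$ members, and every cell meets at least two members.

Suppose the cells have diameter at most $w\le T$. Each cell meets two members of $\cC_w$, and by (H2) it cannot contain both. By (H1), it lies within distance $w$ of another cell. The graph joining cells within distance $w$ therefore has no isolated vertex. A minimal edge cover splits it into stars with at least two vertices each. Replacing each star by its union at least halves the number of cells and gives diameters at most $5w$. The new cells still meet two members of $\cC_T$, so we can do this $j$ times.
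\end{proof}

In the next two lemmas there are $k$ cells, each of diameter at most $1$. For $Y\subseteq X$, let $V(Y)$ be the number of cells that meet $Y$, and let $Y^r$ be the set of points within distance $r$ of $Y$.

\begin{lemma}\label{label}
To every $A\in\cC_t$ with $t$ a positive integer and $V(A)\le t$, one can assign a set of cells meeting $A$ so that disjoint groups receive different sets.
\end{lemma}

\begin{proof}
Let $v\le t$ be the least positive integer for which some $A'\in\cC_v$ with $A'\subseteq A$ has $V(A')\le v$. Assign to $A$ the cells that meet $A'$. Every member of $\cC_{v-1}$ inside $A'$ meets more than $v-1$ cells. So there are exactly $v$ assigned cells, and each such member meets all of them. Every point of $A'$ is therefore within distance $v$ of every point of these cells. By (H2), no other member of $\cC_v$ lies in their union.
\end{proof}

\subsection{The Counting Inequality}

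Let $T\ge1$ be a power of two and let $D\ge3/2$. A \emph{state} is a pair $(A,t)$ with $t\in\{1,2,4,\dots,T\}$ and $A\in\cC_t$. Its \emph{density} is
\[
\Phi(A,t)=V(A)\,V(A^{3t})^{\eps}\,t^{-D}.
\]
Let $\cN(u)$ be the largest number of states of density at most $u$ whose groups are pairwise disjoint.

\citet{ackermann2014} count groups by recording which small balls they meet. In the next proof we record, at each scale, only what a group has acquired recently. This lowers the exponent of the description length from $D$ to about $D-1$.

\begin{lemma}\label{key}
There is a constant $s_\eps$, depending only on $\eps$, with the following property. Let $s\ge s_\eps$ be a power of two, $\kappa=(1+\eps)(D-1)$ and $0<u\le s^{-\max(1,D-1)}$. Then
\[
\cN(u)\le e^{-s/400}\,\cN(2^Du)+k(1+\log_2T)\exp(s^\kappa).
\]
\end{lemma}

\begin{proof}
Take $\cN(u)$ disjoint states of density at most $u$. Replace each by a state of density at most $u$ whose group is contained in the original one and whose time is as small as possible. Let $(A,t)$ be one of the resulting states. Every state $(A',\delta)$ with $A'\subseteq A$ and $\delta\le t$ satisfies $\Phi(A',\delta)\ge\Phi(A,t)$. Since $V$ is monotone,
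\begin{equation}\label{thick}
V(A')\ge(\delta/t)^DV(A),\qquad
V\bigl((A')^{3\delta}\bigr)\ge(\delta/t)^{D/\eps}V(A^{3t}).
\end{equation}

Call $(A,t)$ \emph{large} if $t\ge s$ and $A$ contains at least $2^{s/256}$ members of $\cC_{t/2}$. These members give states of density at most $2^Du$. So the number of large states is at most $2^{-s/256}\cN(2^Du)\le e^{-s/400}\cN(2^Du)$.

For each remaining state choose a cell $O$ that meets $A$. Then $A\subseteq O^t$ and $O^{2t}\subseteq A^{3t}$. There are $k(1+\log_2T)$ pairs $(t,O)$. We show that each pair is chosen by at most
\begin{equation}\label{codes}
s\,\bigl(1+2s^{D/\eps}\bigr)^{1024\,s^{D-1}}
\end{equation}
of the remaining states. This suffices. Indeed, $y=s^{D-1}$ satisfies $y\ge\sqrt s$ and $D\log s\le3\log y$. The logarithm of \eqref{codes} is thus at most $C\eps^{-1}y\log y$ for an absolute constant $C$, and this is at most $y^{1+\eps}=s^\kappa$ when $s\ge s_\eps$.

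Suppose first that $t<s$. The bound on $u$ gives $V(A)\le ut^D\le t\wedge s^{D-1}$ and $V(O^t)\le(ut^D)^{1/\eps}\le s^{D/\eps}$. By Lemma \ref{label}, the state is determined by a set of at most $s^{D-1}$ cells that meet $O^t$. This proves \eqref{codes}. From now on let $t\ge s$.

\emph{Step 1: an ancestry with few changes.}
Go backwards in time from $A$, and at each split pass to a part that contains the fewest members of $\cC_{t/2}$. Each split at least halves this number. We obtain nested groups $A_\tau\in\cC_\tau$, $t/2\le\tau\le t$, with $A_t=A$, which change at most $s/256$ times.

Define $I$ by $2^I=s/128$, and let $\delta_i=2^it/s$ for $0\le i\le I$. These are powers of two in $[1,t/128]$. Let $\tau$ range over the $2^I$ multiples of $32\delta_0$ in $(3t/4,t]$, and write $\tau_i=\tau-32\delta_i>t/2$. Call $\tau$ \emph{quiet} if $A_\tau=A_{\tau_0}$. The intervals $(\tau_0,\tau]$ are disjoint, so at least $s/256$ values of $\tau$ are quiet.

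\emph{Step 2: marked points.}
List the points of $A$ so that every group in the ancestry is an initial segment. For each $i$, scan the list and \emph{$i$-mark} a point if it is at distance more than $3\delta_i$ from all earlier $i$-marked points. Every point of a group in the ancestry is then within $3\delta_i$ of an $i$-marked point of the same group.

Distinct $i$-marked points lie in members of $\cC_{\delta_i}$ that are more than $\delta_i\ge1$ apart, so no cell meets two of these members. By \eqref{thick}, there are at most $(t/\delta_i)^D=(s/2^i)^D$ such points.

\emph{Step 3: names.}
Let $F_i$ be the set of $x\in O^t$ with
\[
V\bigl(\{x\}^{4\delta_i}\bigr)\ge(\delta_i/t)^{D/\eps}\,V(O^{2t}).
\]
By \eqref{thick} and (H1), $A\subseteq F_i$. Fix a maximal subset $Z_i$ of $F_i$ with pairwise distances above $9\delta_i$, depending only on $(t,O,i)$. The balls $\{z\}^{4\delta_i}$, $z\in Z_i$, lie in $O^{2t}$, and no cell meets two of them. Hence $|Z_i|\le(s/2^i)^{D/\eps}$ and $\sum_i|Z_i|\le2s^{D/\eps}$. The \emph{name} of an $i$-marked point is a pair $(i,z)$ with $z\in Z_i$ at distance at most $9\delta_i$ from it.

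\emph{Step 4: a short code.}
Given $\tau$, call an $i$-marked point \emph{recent} if it lies in $A_{\tau_i}\setminus A_{\tau_{i+1}}$, where $A_{\tau_{I+1}}$ stands for the empty set. An $i$-marked point is recent for at most $2^i$ values of $\tau$. This is trivial for $i=I$. For $i<I$, a point that is recent for $\tau$ is not recent for any $\tau'\ge\tau+32\delta_i$. Summed over $\tau$ and $i$, the number of recent points is therefore at most
\[
\sum_{i\ge0}2^i(s/2^i)^D\le4s^D .
\]
Some quiet $\tau$ thus has at most $1024s^{D-1}$ recent points. The \emph{code} of the state consists of this $\tau$ and the set of names of its recent points. The number of possible codes is at most \eqref{codes}.

\emph{Step 5: codes are distinct.}
Suppose that two of our states $(A,t)$ and $(B,t)$ have the same cell $O$ and the same code. We show by downward induction on $i$ that
\begin{equation}\label{ind}
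\overline\rho(A_{\tau_i},B_{\tau_i})\le\tau_i+21\delta_i .
\end{equation}
Take $a\in A_{\tau_i}$ and $b\in B_{\tau_i}$, and $i$-marked points $a'\in A_{\tau_i}$ and $b'\in B_{\tau_i}$ within $3\delta_i$ of them. If $a'$ is recent, some point of $B_{\tau_i}$ has the same name. That point is within $21\delta_i$ of $a$, so $\rho(a,b)\le\tau_i+21\delta_i$ by (H1). The same holds if $b'$ is recent. Otherwise $i<I$, $a'\in A_{\tau_{i+1}}$ and $b'\in B_{\tau_{i+1}}$, so
\[
\rho(a,b)\le6\delta_i+\tau_{i+1}+21\delta_{i+1}=\tau_i+16\delta_i .
\]
This proves \eqref{ind}. As $\tau$ is quiet for both states, the case $i=0$ gives $\overline\rho(A_\tau,B_\tau)\le\tau$. This contradicts (H2).
\end{proof}

\subsection{The Upper Bound in Theorem \ref{main}}

Normalize $\opt_K=1$ and put $j=\lceil2h_*\rceil$. Let $T\in[1,m^{10}]$ be a power of two with $|\cC_{5^jT}|>K$. We prove that
\begin{equation}\label{goal}
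\log T\le(1+\eps)^5\alpha\log(mL)+O(h_*).
\end{equation}
The right side is below $6\ell$ for large $K$. So the least power of two $T$ that violates \eqref{goal} has $|\cC_{5^jT}|\le K$, and $R(n,K)\le5^jT$. By \eqref{negl}, this gives the upper bound, since $\eps$ is arbitrary.

Apply Lemma \ref{coarse} and divide distances by $5^j$. We obtain a hierarchy on $[0,T]$ with $|\cC_T|>K'$ and with $k\le2^{-j}K'$ cells of diameter at most $1$. Put $\Gamma=k(1+\log_2T)$. For admissible $s$, Lemma \ref{key} gives the step
\begin{equation}\label{step}
\cN(u)\le\Gamma e^{h}\quad\Longrightarrow\quad
\cN(2^{-D}u)\le\Gamma e^{h'},\qquad h'=1+\max\{h-s/400,\ s^\kappa\}.
\end{equation}
We choose $\kappa$, which fixes $D=1+\kappa/(1+\eps)$, and a value $u_0$ with $\cN(u_0)\le e^L$. We then bound the number $S$ of steps that bring $h$ from $L$ down to $h_*$.

\emph{Case 1: $\lambda^{1+\eps}\le L$.}
Since $\lambda\ge L/\ell$, we have $L\le\ell^{1+1/\eps}<K$. Thus $L=\log n$, and $\cN(u)\le e^L$ for every $u$. Define $\kappa\ge1$ by $L^{1/\kappa}=\lambda^{1+\eps}$, and let $u_0=L^{-D}$. Then $D\ge3/2$ and $1/D\le(1+\eps)^2\alpha$.

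For $h\in[h_*,L]$, let $s$ be the largest power of two with $s^\kappa\le h/4$. Then $s\le L$. Since $h_*\ge\sqrt\ell$, we also have $s\ge h^{1/\kappa}/8\ge\lambda^{\eps/2}/8\to\infty$, so $s$ is admissible. With this $s$, each step lowers the exponent by at least $s/800$ or brings it below $h/2$. Hence $O(h^{1-1/\kappa})$ steps halve it.

Sum over $h=L,L/2,\dots$, using $L^{1-1/\kappa}=\ell/(\lambda^\eps\log L)$. If $\kappa\ge2$, the sum is geometric and $S=O(\ell/\log L)$. If $\kappa<2$, then $S=O(\ell/\lambda^\eps)$ and $\lambda^{1+\eps}>\sqrt\ell$. Either way $S=O(h_*)$. Moreover, $D^{-1}\log(1/u_0)=\log L=O(h_*)$.

\emph{Case 2: $\lambda^{1+\eps}>L$.}
Now $\alpha>1/(2+\eps)$. Take $\kappa=1/(1+\eps)$ and $u_0=1/(800L)$. Then $3/2\le D\le2$ and $1/D\le(1+\eps)^3\alpha$. If $L=\log n$, then $\cN(u_0)\le e^L$ trivially. If $L=K$, a state of density at most $u_0$ has $V(A)\le K\wedge(t^2/K)\le t$, so $\cN(u_0)\le2^K$ by Lemma \ref{label}.

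For $h\in[h_*,L]$, the least power of two $s\ge400h$ is admissible. It gives $h'\le1+(800h)^\kappa\le h^{1-\eps/2}$. Thus $S=O(\log\log L)=O(h_*)$.

\emph{Conclusion.}
In both cases $u=2^{-DS}u_0$ satisfies, for large $K$,
\[
\cN(u)\le2^{-j}K'(1+\log_2T)e^{h_*}<K'/2 .
\]
More than $K'/2$ members of $\cC_T$ have at most $2n/K'$ points, so one such member $A$ has $\Phi(A,T)>u$. It satisfies $V(A)\le K'\wedge(2n/K')\le2m$ and $V(A^{3T})\le K\le m^2$. Therefore
\[
T^D<2m^{1+2\eps}\,2^{DS}/u_0 .
\]
Taking logarithms and inserting the bounds on $1/D$, $S$ and $u_0$ gives \eqref{goal}. \qed

\subsection{Proof of Proposition \ref{construct}}

The sign patterns come from a random covering argument in the style of \citet{alon1986}.

\begin{lemma}\label{signs}
There are maps $\sigma_j$ that satisfy \eqref{sig}.
\end{lemma}

\begin{proof}
For each $i\in[q_j]$, colour the labels in $W_j$ independently and uniformly by $-1$, $0$ or $1$. Let $\sigma_j(w,i)$ be the colour of $w$, unless the out-neighbour of $w$ has the opposite colour, in which case let it be $0$. Adjacent labels never get signs with product $-1$. Distinct nonadjacent labels do if their colours are $1$ and $-1$ and their out-neighbours have colour $0$. This has probability at least $1/81$. So \eqref{sig} fails with probability at most $|W_j|^2e^{-q_j/81}<1$.
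\end{proof}

\begin{lemma}\label{chain}
Let $\cP_0,\dots,\cP_Q$ be successively coarser partitions, starting from singletons, and let $\upsilon(x,y)$ be the fraction of them that separate $x$ from $y$. Let $f\ge0$ be symmetric. Suppose that for each $a<Q$ there is a threshold $\theta$ such that
\begin{enumerate}
\item[(a)] $f(x,y)\le\theta$ for distinct $x,y$ in the same member of $\cP_{a+1}$;
\item[(b)] if $A,B\in\cP_a$ lie in different members of $\cP_{a+1}$, then $f(x,y)\ge\theta$ for some $x\in A$, $y\in B$.
\end{enumerate}
Then complete linkage for $f+\upsilon$, or for its square root, passes through every $\cP_a$.
\end{lemma}

\begin{proof}
Suppose the current partition lies between $\cP_a$ and $\cP_{a+1}$ and differs from $\cP_{a+1}$. Some merge inside a member of $\cP_{a+1}$ is available, at cost at most $\theta+(a+1)/(Q+1)$. Every merge across two such members costs at least $\theta+(a+2)/(Q+1)$. Taking square roots preserves these comparisons.
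\end{proof}

We use four properties of the words in Section \ref{sec4}. First, $H_j\le2b_j$. Second, $H_j\le b_j$ unless the indices $i_j$ agree and the signs have product $-1$. Third, $H_j=b_j$ if the indices differ. Fourth, for $j\ge1$ we have $H_j\ge\bigl||\omega_j|-|\omega_j'|\bigr|$, with equality if the indices and signs agree.

Let $E_j$ be the function $f$ with its sum truncated at $j$, and put $M_j=2+2\sum_{i\le j}r_ib_i$. Then $E_j\le M_j$. We claim that, for distinct $w,w'\in W_j$,
\begin{equation}\label{Emax}
\max\{E_j(x,y):w_j(x)=w,\ w_j(y)=w'\}=M_j-r_{j+1}\mathbf 1\{w,w'\text{ adjacent}\}.
\end{equation}
If $w,w'$ are adjacent, \eqref{sig} gives $H_j\le b_j$, and different indices attain this. If they are not, a common index with opposite signs, together with all-one strings when $j\ge1$, gives $H_j=2b_j$. This proves \eqref{Emax} for $j=0$. For $j\ge1$, the resulting labels in $W_{j-1}$ are distinct and nonadjacent because $w\ne w'$, and \eqref{Emax} follows by induction.

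We check the conditions of Lemma \ref{chain}. For the step from singletons to $\cP_{1,0}$, the threshold $\theta=1$ works. For the step from $\cP_{j,l}$ to $\cP_{j,l+1}$, where $0\le l\le b_j$, take $\theta=M_{j-1}+lr_j$.

For (a), two points in one member of $\cP_{j,l+1}$ share $w_j$, so $f=E_{j-1}+r_jH_j$. If $l=b_j$, then $H_j\le l$. If $l<b_j$, either $H_j\le l$, or $H_j=l+1$ and the two labels in $W_{j-1}$ are adjacent. In every case $f\le\theta$, by \eqref{Emax} and $E_{j-1}\le M_{j-1}$.

For (b), $|\omega_j|$ ranges over an interval of length $l$ on each of $A$ and $B$. We can therefore choose a label in $W_{j-1}$ from each so that the values of $|\omega_j|$ differ by at least $l$. If these labels are not adjacent, \eqref{Emax} gives a pair with $f\ge\theta$. If they are adjacent, they are the poles of an $l'$-block with $l'\ge l+2$, and \eqref{Emax} gives a pair with $f\ge M_{j-1}+(l'-1)r_j\ge\theta$.

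Complete linkage thus follows the chain. Each final group contains points with different $i_J$, so its diameter is at least $r_Jb_J=b_1\cdots b_J$. Finally, classify the subjects by $(i_j,\sigma_j(w_j,i_j),|\omega_j|)$, $1\le j\le J$. There are at most $\prod_j3q_j(b_j+1)\le K$ classes. Within a class $H_1=\dots=H_J=0$, so $\rho\le2+2+1$. Hence $\opt_K\le5$. \qed

\subsection{The Lower Bound in Theorem \ref{main}}

We apply Proposition \ref{construct} with $\lfloor m\rfloor$ groups and at most $e^{L-1}\le n/2$ subjects. Adding $K-\lfloor m\rfloor\le n/2$ remote points, as in \eqref{pad}, then gives $R_1(n,K)\ge\frac15b_1\cdots b_J$.

\emph{Case 1: $\log L\le\sqrt\ell$.}
Take $b_j=\lfloor\eps\lambda/4\rfloor$ for all $j\ge1$, and $J=\lfloor(1-\eps)\ell/\log(\lambda L)\rfloor$. Then $J\to\infty$, $J=o(\ell)$ and $\sum_{j\ge1}b_j\le\eps L/4$. As long as $q_j\le201L$,
\[
\sum_{j=1}^J\log\{3q_j(b_j+1)\}\le\{1-\eps+o(1)\}\ell,\qquad
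\log|X|\le\{2-\eps+o(1)\}\ell+\frac{\eps L}4+O(\log L).
\]
The last bound is at most $L-1$ because $2\ell\le L$. The same estimate bounds $\log|W_j|$ using only $q_{j+1},\dots,q_J$, so $q_j\le201L$ does hold, by downward induction. Proposition \ref{construct} applies, and $\sum_j\log b_j=\{1-\eps+o(1)\}\alpha\ell$. In this case $\log(mL)=\{1+o(1)\}\ell$.

\emph{Case 2: $\log L>\sqrt\ell$.}
Here $m=K\ge L$ for large $K$, and $\alpha\to1/2$. Take
\[
b_1=\lfloor L^{1-\eps}\rfloor,\qquad
b_2=\dots=b_J=b=\lfloor\ell^{1/\eps}\rfloor,\qquad
J=1+\Bigl\lfloor\frac{\ell-\log L}{(2+2\eps)\log b}\Bigr\rfloor .
\]
Since $J\le\ell$, downward induction gives $\log|W_j|\le2\ell b$ and $q_j\le401\ell b$ for $j\ge1$. Hence $3q_j(b+1)\le b^{2+2\eps}$ for $j\ge2$. Also $3q_1(b_1+1)\le L$, because $L^\eps$ eventually exceeds every fixed power of $\ell$. The product of these factors is at most $m$. Moreover, $\log|X|\le2\ell b+b_1+O(\log L)\le L-1$. Proposition \ref{construct} applies, and
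\[
\sum_j\log b_j\ge(1-\eps)\log L+\frac{\ell-\log L}{2+2\eps}-O(\log\ell)
\ge\{1-\eps-o(1)\}\,\frac{\log(mL)}2 .
\]

Since $\eps$ is arbitrary and $R_1\le R$, Theorem \ref{main} follows. \qed

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Corollary \ref{regimes}]
The four cases follow by substitution in \eqref{par}. For the first assertion, $K=\lceil\sqrt n\rceil$ gives the lower bound. By \eqref{pad}, $R(n,K)\le R(2n,n)$ for every $K<n$. For the pair $(2n,n)$ we have $m=\sqrt{2n}$, $L=\log(2n)$ and $\lambda=2\log L$, which gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{euclid}]
(i) The square root of an $L^1$ metric is Euclidean \citep{schoenberg1938}, and complete linkage depends only on the order of the distances.

(ii) Let $X=[K]\times\{0,1\}^b$, and write $|x|$ for the number of ones in the string of $x$. Two points are adjacent if they have the same first coordinate and adjacent strings. Put $G_{xy}=2\bigl||x|-|y|\bigr|-1$ for adjacent pairs and $G_{xy}=0$ otherwise.

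The orientation in Section \ref{sec4} gives $G=U+U^\top$, where $U$ has entries in $[0,2b]$, with at most one nonzero entry in each row and at most $b$ in each column. The operator norm of $U$ is therefore at most $2b^{3/2}$. So $2b^{3/2}\mathbf I+G/2$ is the Gram matrix of vectors $\xi_x$, and $\|\xi_x-\xi_y\|_2^2=4b^{3/2}-G_{xy}$ for $x\ne y$.

Let $\cP_l$, $0\le l\le b$, be the partition by first coordinate and $l$-block, and define $\upsilon$ from this chain. For $x\ne y$, set
\[
f(x,y)=(|x|-|y|)^2-G_{xy}+4b^{3/2}.
\]
Then $\rho=(f+\upsilon)^{1/2}$ is Euclidean. For the two poles of an $l'$-block, $f=(l'-1)^2+4b^{3/2}$. Hence (a) of Lemma \ref{chain} holds at step $l$ with $\theta=l^2+4b^{3/2}$. For (b), choose $x\in A$ and $y\in B$ with $\bigl||x|-|y|\bigr|\ge l$. They are either nonadjacent or the poles of an $l'$-block with $l'\ge l+2$, so $f(x,y)\ge\theta$.

The output is thus $\cP_b$, whose groups have diameter at least $b-1$. Cutting the range of $|x|$ into $K$ equal intervals gives $\opt_K^2\le b^2/K^2+4b^{3/2}+1$. Let $b\to\infty$.
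\end{proof}

\begin{proof}[Proof of Corollary \ref{oracle}]
For the metric $\widehat\Pi$ we have $\opt_K\le2(\zeta_K+\eta)$. So every estimated group has $\widehat\Pi$-diameter at most $2R_1(n,K)(\zeta_K+\eta)$. This includes the case $\opt_K=0$, in which $|\cC_0|\le K$. By convexity, $\|\widehat g_k-\widehat\mu_i\|$ is at most this diameter for $i\in\hG_k$, and \eqref{orc} follows.

For the converse, take the configuration from the lower bound, repeating a point if necessary to obtain $n$ subjects. Any $n$ points of $L^1$ embed isometrically in $\ell_1^N$ when $N\ge\binom n2$ \citep{ball1990}. Rescale the resulting vectors by $N$ and interpolate them by polynomials at $\boldsymbol p_1,\dots,\boldsymbol p_N$. The comparisons in Lemma \ref{chain} are strict, so for small $\eta$ the repeated points merge first and the same $K$ groups are returned. The left side of \eqref{orc} is at least half of their largest true diameter, while $\opt_K/2\le\zeta_K\le\opt_K$ for the true distances.
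\end{proof}

\end{document}
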